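# Length of the $k$-best list needed to confirm the accuracy and stability radii under random weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Libura bounded the accuracy radius and the stability radius of an optimal solution from both sides by means of the $k$ best solutions of the problem. We ask how large $k$ must be for the two bounds to meet. The weights are independent and exponential, all of them may be perturbed, and all feasible solutions have $m$ elements.

For the bases of every balanced matroid (one with polynomially many elements and no part much denser or sparser than the whole) the answer is $\exp(\Theta(\sqrt m))$ in probability, for both radii. The upper bounds alone are exact already for a $k$ that is bounded in probability. We determine the exponent within a factor $\sqrt2$ and show that both ends of this range occur. For the accuracy radius of the minimum spanning tree of the complete graph on $v$ vertices, $(\ln k)^2/v$ tends to an exponential law with mean $\zeta(2)\zeta(3)$.

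**Keywords:** sensitivity analysis, accuracy radius, stability radius, $k$-best solutions, matroid, random weights.

## 1. Introduction

Let $E$ be a set of $n$ elements with positive weights $c(e)$, and write $w(S)=\sum_{e\in S}c(e)$. Let $\mathcal F$ be a family of at least two $m$-element subsets of $E$, and put $d=n-m$. We assume that different subsets have different weights. Let $F^o\in\mathcal F$ have the least weight $w^o$. The *excess* of $F\in\mathcal F$ is $g(F)=w(F)-w^o$, and $0=L_1<L_2<\dots$ are the excesses in increasing order.

The *accuracy radius* $r^a$ is the largest relative error in the weights under which $F^o$ stays optimal. The *stability radius* $r^s$ is the largest such absolute error not exceeding the smallest weight $\varrho$. With $\otimes$ denoting symmetric difference, Libura (2000) showed that

$$r^a=\min_{F\ne F^o}\frac{g(F)}{w(F\otimes F^o)},\qquad r^s=\min\Big\{\varrho,\ \min_{F\ne F^o}\frac{g(F)}{|F\otimes F^o|}\Big\}.\tag{1}$$

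Let $R^a_k$ and $R^s_k$ be obtained by keeping only the $k$ best solutions in (1). Corollaries 4 and 5 of that paper give

$$\min\Big\{\frac{L_k}{2w^o+L_k},R^a_k\Big\}\le r^a\le R^a_k,\qquad \min\Big\{\frac{L_k}{2m},R^s_k\Big\}\le r^s\le R^s_k.\tag{2}$$

Denote by $k^a$ and $k^s$ the least $k$ for which the two bounds on the respective radius are equal, or $|\mathcal F|$ if there is no such $k$. In Libura's example five tours suffice. He also reports, from the experiments of Libura et al. (1998), that longer lists bring quickly diminishing gains. This suggests a question:

*How long is the list that confirms the radii of a typical instance?*

We answer it for independent exponential weights and all balanced matroids, as defined in Section 2. Both $\ln k^a$ and $\ln k^s$ are then of order $\sqrt m$. The reason is that $L_k$ grows only like $(\ln k)^2/d$, with a coefficient between $3/(2\pi^2)$ and $3/\pi^2$ whatever the matroid. The main work is the lower bound on the list length. We also prove upper bounds for arbitrary families.

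The isolation lemma of Beier and Vöcking (2006) shows that $L_2$ is rarely small. It was extended to later solutions by Ackermann et al. (2007) and Röglin and Teng (2009). Our lower bound needs the opposite kind of statement, that $L_k$ *is* small for very large $k$. Friedlander (2026) obtained tail bounds and a limit law for the stability radius itself under Gaussian weights.

Near-optimal solutions have been studied through their distance from the optimum, by Aldous et al. (2008) for spanning trees and by Chatterjee and Ray (2024) for many models. Shkrob (2026) counts assignments whose excess is a fixed fraction of the optimum, a much wider window than ours. We know of no earlier asymptotic estimate of $k^a$ or $k^s$.

The proofs use the idea that a flat density of excitation energies makes entropy linear in temperature, which comes from the physics of glasses (Anderson et al., 1972). For matroids it is made rigorous here with two inequalities of Anari et al. (2021, 2024).

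Section 2 reduces the question to counting, and Section 3 does the counting. Section 4 gives the list lengths and two extremal examples.

## 2. List lengths and radii of random matroids

From now on the weights are independent exponential variables with mean 1. Asymptotic statements refer to sequences of problems with $m\to\infty$. We write *whp* for "with probability tending to 1", and $X=O_P(Y)$ if $X/Y$ is bounded in probability. An inequality containing $o(1)$ holds whp if it does so with every fixed $\eta>0$ in place of $o(1)$. Put

$$N(\varepsilon)=|\{F\in\mathcal F:g(F)\le\varepsilon\}|,\qquad \Lambda^a=\frac{2r^aw^o}{1-r^a},\qquad\Lambda^s=2mr^s .$$

**Lemma 1** *We have $N(\Lambda^a)\le k^a\le N(\Lambda^a)+1$ and $N(\Lambda^s)\le k^s\le N(\Lambda^s)+1$.*

**Proof.** If the bounds on $r^a$ are equal, then $r^a\le L_k/(2w^o+L_k)$, that is, $L_k\ge\Lambda^a$.

Conversely, let $L_k\ge\Lambda^a$ and let $F$ attain the minimum in (1). Since $w(F\otimes F^o)\le2w^o+g(F)$, we have $g(F)\le\Lambda^a$. So $F$ is in the list, $R^a_k=r^a$, and the bounds are equal. Thus $k^a$ is the first index with $L_k\ge\Lambda^a$, if there is one.

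For $r^s$ use $|F\otimes F^o|\le2m$, and note that $r^s=\varrho$ implies $R_k^s=\varrho$. ■

Let now $\mathcal F$ be the family of bases of a matroid with rank function $\operatorname{rk}$. Call the matroid *$K$-balanced* if $n\le m^K$ and, for all $A\subseteq E$,

$$|A|\le K\frac dm\operatorname{rk}A,\qquad m-\operatorname{rk}A\le K\frac mn|E\setminus A|.\tag{3}$$

The constant $K$ is always fixed. Such a matroid has no loops and satisfies $n\le Kd$.

Condition (3) holds whenever $n\le Kd$ and $|A|\le(n/m)\operatorname{rk}A$ for all $A$. This covers the spanning trees of complete graphs and the $m$-subsets of a $2m$-set. It also holds, with $K=D^2$, for the spanning trees of any connected graph with degrees at most $D$ and $n\ge(1+1/D)m$.

Let $\theta_e\in(0,\infty]$ be the least $t$ such that $e$ is spanned by the other elements of weight at most $t$. It does not depend on $c(e)$, and $e\in F^o$ exactly when $c(e)<\theta_e$. For $f\notin F^o$, let $C_f$ be the fundamental circuit of $f$ in $F^o$ with $f$ removed. Then $\theta_f$ is the largest weight in $C_f$. Put

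$$g_f=c(f)-\theta_f,\qquad S=\sum_{f\notin F^o}\theta_f .$$

Let $\nu(t)$ be the number of elements of weight at most $t$. It is binomial with mean at most $nt$. The elements $f\notin F^o$ with $\theta_f\le t$ form a set of rank at most $\nu(t)$, so (3) gives

$$|\{f\notin F^o:\theta_f\le t\}|\le K\frac dm\,\nu(t).\tag{4}$$

**Lemma 2** *For a $K$-balanced matroid the following hold.*

*(i) Given $F^o$ and its weights, the $g_f$ are independent exponential variables with mean 1.*

*(ii) There are exponential variables $\xi_a,\xi_s$ with mean 1 such that*

$$\Lambda^a=\frac{\xi_aw^o}{S},\qquad\Lambda^s=\frac{2m\xi_s}{n+2d}.$$

*(iii) $(S+w^o)/m\to1$ in probability. Whp $m/(8K^2)\le S\le2m$ and $m^2/(8Kn)\le w^o\le2Km^2/n$.*

*In particular, $d\Lambda^a/m$, $d\Lambda^s/m$ and their reciprocals are $O_P(1)$.*

**Proof.** A base is optimal exactly when every outside element is the heaviest in its fundamental circuit. Lack of memory now gives (i).

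The same criterion shows that $F^o$ tolerates a relative error $r$ exactly when $(1+r)\theta_f\le(1-r)c(f)$ for all $f\notin F^o$. Hence

$$\frac{2r^a}{1-r^a}=\min_{f\notin F^o}\frac{g_f}{\theta_f},\qquad\text{and similarly}\qquad r^s=\min\Big\{\varrho,\min_{f\notin F^o}\frac{g_f}2\Big\}.\tag{5}$$

Given $F^o$ and its weights, the first minimum is exponential with rate $S$. The weight $\varrho$ belongs to an element of $F^o$ and has rate $n$, while $\min_f g_f/2$ is independent of it and has rate $2d$. This proves (ii).

Let $t_1<\dots<t_m$ be the weights in $F^o$, and $t_0=0$. Let $u_j$ be the number of elements not spanned by the $j-1$ lightest elements of $F^o$. By lack of memory, the variables $\sigma_j=u_j(t_j-t_{j-1})$ are independent and exponential with mean 1. Summing the times at which the elements become spanned gives $S+w^o=\sum_j\sigma_j$. By (3),

$$1/u_j\le\frac{Km}{n(m-j+1)},\tag{6}$$

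so $w^o=\sum_j(m-j+1)\sigma_j/u_j\le(Km/n)\sum_j\sigma_j$. This proves the limit and the upper bounds in (iii).

For $t=m/(4Kn)$, whp $\nu(t)\le m/(2K)$. Then at least half of the weights in $F^o$ exceed $t$, and by (4) so do at least half of the $\theta_f$. This proves the lower bounds. ■

## 3. Number of solutions with small excess

For $T>0$ define

$$Z(T)=\sum_{F\in\mathcal F}e^{-g(F)/T},\qquad\mu_T(F)=\frac{e^{-g(F)/T}}{Z(T)}.$$

Let $H(T)$ be the entropy of $\mu_T$. Then

$$\ln N(\varepsilon)\le\frac\varepsilon T+\ln Z(T),\qquad\frac{d}{dT}\big(T\ln Z(T)\big)=H(T).\tag{7}$$

Both $H$ and $\ln Z$ lie between $0$ and $\ln|\mathcal F|$, which justifies the differentiation of expectations below.

Fix an element $e$ that lies in some but not all feasible sets. Put

$$A_0=\sum_{F\not\ni e}e^{-w(F)/T},\qquad A_1=\sum_{F\ni e}e^{-w(F\setminus e)/T},$$

and let $a_0,a_1$ be the largest terms of these sums. None of the four numbers depends on $c(e)$. With $s_e=c(e)/T+\ln(A_0/A_1)$ and $q(s)=1/(1+e^{-s})$, we have

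$$Z=\frac{A_0+A_1e^{-c(e)/T}}{\max\{a_0,\ a_1e^{-c(e)/T}\}},\qquad\mu_T(e\notin F)=q(s_e).\tag{8}$$

Let $\psi=-(1-q)\ln(1-q)$ and $h=\psi-q\ln q$. Substituting $q$ for $s$ shows that

$$\int_{\mathbf R}\psi(s)\,ds=\frac{\pi^2}6,\qquad\int_{\mathbf R}h(s)\,ds=\frac{\pi^2}3 .$$

Subadditivity of entropy gives $H\le\sum_eh(s_e)$. Here and below, elements lying in all or in no feasible sets contribute nothing to entropy sums.

**Theorem 1** *For each $\eta>0$ there is $\alpha>0$ such that, for every family of $m$-element sets, all $T\le\alpha$ and all $z>0$,*

$$\mathbf P\big(\ln Z(T)>(\pi^2/6+\eta)dT+z\big)\le e^{-\alpha z}.\tag{9}$$

*If $d\to\infty$ and $\varepsilon=o(d)$ is deterministic, then $\ln N(\varepsilon)=O_P(1+\sqrt{d\varepsilon})$. If moreover $d\varepsilon\to\infty$, then whp*

$$\ln N(\varepsilon)\le\big(\pi\sqrt{2/3}+o(1)\big)\sqrt{d\varepsilon}.$$

**Proof.** Let $I=\int h(s)q(s)^{-\alpha}e^{\alpha|s|}ds$. Since $I\to\pi^2/3$ as $\alpha\to0$, we can choose $\alpha<1/4$ with $I/(1-\alpha\ln2)\le\pi^2/3+2\eta$.

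Take a temperature $t\le\alpha$ and an exponent $\beta\in[0,\alpha]$, and condition on all weights except $c(e)$. Then $s_e$ has density proportional to $e^{-ts}$ on a half-line. For any $s_0$, with $s_+=\max\{s_0,0\}$,

$$\int_{s_0}^\infty hq^{-\beta}e^{-ts}ds\le Ie^{-ts_+},\qquad\int_{s_0}^\infty q^{1-\beta}e^{-ts}ds\ge\Big(\frac1t-\ln2\Big)e^{-ts_+}.$$

The second bound uses $\int_0^\infty(1-q)\,ds=\ln2$.

By (8), $(q(s_e)Z)^\beta$ is a nondecreasing function of $s_e$. It is therefore a nonnegative combination of indicators of half-lines $[s_0,\infty)$. Integrating the two bounds over $s_0$ gives

$$\mathbf E[h(s_e)Z^\beta]\le(\pi^2/3+2\eta)\,t\,\mathbf E[q(s_e)Z^\beta].$$

Since $\sum_{e\in E}\mu_t(e\notin F)=d$, summation yields $\mathbf E[HZ^\beta]\le(\pi^2/3+2\eta)\,d\,t\,\mathbf E Z^\beta$.

Now put $G(t)=\mathbf EZ(t)^{\alpha t/T}$ for $0<t\le T$. Then $G(0+)=1$, and (7) gives

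$$G'(t)\le\frac\alpha T(\pi^2/3+2\eta)\,d\,t\,G(t).$$

Hence $\mathbf EZ(T)^\alpha\le\exp(\alpha(\pi^2/6+\eta)dT)$, and Markov's inequality proves (9). The last two claims follow from (7), with $T=\max\{\sqrt{\varepsilon/d},1/d\}$ and $T=\sqrt{6\varepsilon/(\pi^2d)}$ respectively. ■

For the reverse estimate we need two results on the measure $\mu=\mu_T$ when $\mathcal F$ consists of the bases of a matroid. Both come from the strong log-concavity of its generating polynomial.

Anari, Oveis Gharan and Vinzant (2021) proved that the entropy of $\mu$ is at least $\sum_ep_e\ln(1/p_e)$, where $p_e=\mu(e\in F)$. In our notation,

$$H\ge\sum_e\psi(s_e).\tag{10}$$

Anari, Liu, Oveis Gharan and Vinzant (2024) considered the walk that drops a uniformly chosen element of the current base and then adds an element with probability proportional to $\mu$. They proved that its spectral gap is at least $1/m$. Applied to the function $w$, this says

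$$\operatorname{Var}_\mu w\le\frac12\sum_{F,\ F'=F-e+f}Q(F,F')\,(c(f)-c(e))^2,\qquad Q(F,F')=\frac{\mu(F)\mu(F')}{\mu\{F'':F''\supseteq F\cap F'\}}.\tag{11}$$

The sum is over ordered pairs of adjacent bases.

**Lemma 3** *Let $e$ be neither a loop nor a coloop of the matroid. Then*

$$|s_e-(c(e)-\theta_e)/T|\le\ln n.$$

*Moreover, changing $c(e)$ alone changes $Z(T)$ by a factor of at most $2n$.*

**Proof.** Every circuit through $e$ contains an element $f\ne e$ with $c(f)\ge\theta_e$. So each base $F\not\ni e$ can be mapped to a base $F-f+e$ with $c(f)\ge\theta_e$. This map is at most $n$-to-one, whence $A_0\le ne^{-\theta_e/T}A_1$.

Some circuit through $e$ has all its other weights at most $\theta_e$, and a circuit cannot meet a cocircuit in exactly one element. So every cocircuit through $e$ contains an element $f\ne e$ with $c(f)\le\theta_e$. Mapping each base $F\ni e$ to such a base $F-e+f$ gives $e^{-\theta_e/T}A_1\le nA_0$. This proves the first claim.

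Since $a_0/a_1=e^{-\theta_e/T}$, the numbers $A_0/a_0$ and $A_1/a_1$ differ by a factor of at most $n$. By (8), $Z$ always lies between their minimum and their sum. ■

**Lemma 4** *Fix $\delta>0$. For a $K$-balanced matroid and deterministic $T$ with $m^\delta\le dT\le m^{1-\delta}$, whp*

$$\ln Z(T)\ge(\pi^2/12-o(1))\,dT.$$

**Proof.** Fix a small $\eta>0$, and put $\alpha=1/\ln^2n$ and $\tau=2T\ln n$. Note that $\tau\to0$ and $n\tau=o(m)$.

Take $t\le T$ and $\beta\in[0,\alpha]$. Condition on all weights except $c(e)$, and suppose that $\tau<\theta_e<\infty$. By Lemma 3, the values $|s_e|\le\ln n$ correspond to an interval of positive weights $c(e)\le\theta_e+\tau$. At temperature $t$, the conditional mean of $\psi(s_e)$ is therefore at least

$$te^{-\theta_e-\tau}\int_{-\ln n}^{\ln n}\psi(s)\,ds=(\pi^2/6-o(1))\,t\,e^{-\theta_e}.$$

Here $e^{-\theta_e}$ is the conditional probability that $e\notin F^o$. Also, $Z^{-\beta}$ varies with $c(e)$ by a factor of at most $(2n)^\alpha=1+o(1)$. Hence, uniformly in $e$, $t$ and $\beta$,

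$$\mathbf E[\psi(s_e)Z^{-\beta}]\ge(\pi^2/6-o(1))\,t\,\mathbf E\big[Z^{-\beta};\ e\notin F^o,\ \theta_e>\tau\big].\tag{12}$$

Let $b=\mathbf P(\nu(\tau)>\eta m/K)$. By the Chernoff bound, $b\le e^{-\eta m/K}$ for large $m$. When $\nu(\tau)\le\eta m/K$, (4) shows that at least $(1-\eta)d$ elements $e\notin F^o$ have $\theta_e>\tau$. Sum (12) over $e$, and use (10) and $Z\ge1$. For large $m$ we get

$$\mathbf E[HZ^{-\beta}]\ge(\pi^2/6-2\eta)\,d\,t\,(\mathbf EZ^{-\beta}-b).$$

By (7), the function $G(t)=\mathbf EZ(t)^{-\alpha t/T}$ satisfies

$$G'(t)\le-\frac\alpha T(\pi^2/6-2\eta)\,d\,t\,(G(t)-b),\qquad G(0+)=1.$$

So $\mathbf EZ(T)^{-\alpha}\le\exp(-\alpha(\pi^2/12-\eta)dT)+b$. Markov's inequality now gives

$$\mathbf P\big(\ln Z(T)\le(\pi^2/12-2\eta)dT\big)\le e^{-\alpha\eta dT}+e^{\alpha dT}b\to0.\qquad■$$

A lower bound on $Z$ does not by itself bound $N$ at a prescribed point, because $\mu_T$ might be split between much smaller and much larger excesses. Inequality (11) excludes this.

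**Theorem 2** *Fix $\delta>0$. For a $K$-balanced matroid and deterministic $\varepsilon$ with $m^\delta\le d\varepsilon\le m^{2-\delta}$, whp*

$$\big(\pi/\sqrt3-o(1)\big)\sqrt{d\varepsilon}\le\ln N(\varepsilon)\le\big(\pi\sqrt{2/3}+o(1)\big)\sqrt{d\varepsilon}.\tag{13}$$

**Proof.** The upper bound is in Theorem 1. For the lower bound put $T_*=\sqrt{\varepsilon/d}$ and $y=dT_*=\sqrt{d\varepsilon}$, so that $\varepsilon=yT_*$. The function $Z$ is increasing. Applying (9) and Lemma 4 on a fine finite grid, we find that whp

$$(\pi^2/12-o(1))\,dT\le\ln Z(T)\le(\pi^2/6+o(1))\,dT\quad\text{for all }T\in[T_*/16,\,8T_*].\tag{14}$$

*Choice of temperature.* Let $U(T)$ be the mean excess under $\mu_T$. As a function of $1/T$, $\ln Z$ is convex with derivative $-U$. For $T\in[T_*/4,4T_*]$, convexity and (14) give

$$\frac{dT^2}{10}\le\frac T3\big(\ln Z(T)-\ln Z(T/4)\big)\le U(T)\le2T\ln Z(2T)\le8dT^2 .$$

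Fix $\eta\in(0,1/2)$. By continuity, some $T\in[T_*/4,4T_*]$ has $U(T)=(1-\eta)\varepsilon$. We use this $T$ from now on.

*Variance.* Let $W=\{e:|c(e)-\theta_e|\le40T_*\ln n\}$. Since $\theta_e$ is independent of $c(e)$, we have $\mathbf E|W|\le80nT_*\ln n=O(y\ln m)$. So whp $|W|\le y\ln^2m$. For $e\notin W$, Lemma 3 shows that a base drawn from $\mu_T$ disagrees with $F^o$ on $e$ with probability at most $n^{-9}$.

In (11) we have

$$Q(F,F')\le\min\{\mu(F),\mu(F')\}=\max\{\mu(F),\mu(F')\}\,e^{-|c(f)-c(e)|/T}.$$

Each base has at most $n^2$ neighbours. So the pairs with $|c(f)-c(e)|>10T\ln n$ contribute $O(T^2n^{-8}\ln^2n)$ in total.

Group the remaining pairs by the removed element $e$. The sum of $Q$ over one group is at most 1. If $e\notin W$, then one base of each pair disagrees with $F^o$ on $e$, and each base occurs in at most $n$ pairs of the group. In that case the sum is at most $n^{-8}$. Altogether,

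$$\sigma^2:=\operatorname{Var}_{\mu_T}w=O\big(T^2(|W|+1)\ln^2n\big)=O(T^2y\ln^4m).$$

As $y\ge m^{\delta/2}$, this gives $\sigma=o(Ty)=o(\varepsilon)$.

*Counting.* By Chebyshev's inequality, the bases with $|g(F)-U|\le2\sigma$ have $\mu_T$-measure at least $3/4$. Each has excess at most $\varepsilon$ and measure at most $e^{-(U-2\sigma)/T}/Z(T)$. Therefore

$$\ln N(\varepsilon)\ge\frac{(1-\eta)\varepsilon}T+\frac{\pi^2}{12}dT-o(y)\ge\pi\sqrt{\frac{1-\eta}3}\;y-o(y),$$

by the inequality of the arithmetic and geometric means. Since $\eta$ is arbitrary, (13) follows. ■

Since $L_k\le\varepsilon$ means $N(\varepsilon)\ge k$, Theorem 2 can be inverted.

**Corollary 1** *Fix $\delta>0$. For a $K$-balanced matroid and deterministic $k$ with $m^\delta\le\ln k\le m^{1-\delta}$, whp*

$$\frac3{2\pi^2}-o(1)\le\frac{dL_k}{(\ln k)^2}\le\frac3{\pi^2}+o(1).$$

By Lemma 2, the term $L_k/(2w^o+L_k)$ in (2) is thus of order $(\ln k/m)^2$. This quantifies the diminishing gains mentioned in Section 1.

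## 4. Length of the list

**Theorem 3** *For a $K$-balanced matroid, and for $(k,\Lambda)$ equal to $(k^a,\Lambda^a)$ or $(k^s,\Lambda^s)$, whp*

$$\Big(\frac{\pi^2}3-o(1)\Big)d\Lambda\le(\ln k)^2\le\Big(\frac{2\pi^2}3+o(1)\Big)d\Lambda.\tag{15}$$

*In particular, $\ln k/\sqrt m$ and its reciprocal are $O_P(1)$. On the other hand, $R^s_2=r^s$, and the least $j$ with $R^a_j=r^a$ is $O_P(1)$.*

**Proof.** By Lemma 2, with probability as close to 1 as we wish, $d\Lambda/m$ lies in a fixed compact subinterval of $(0,\infty)$. Since $N$ is monotone, Theorem 2 applied on a fine finite grid makes (13) uniform on this interval. Lemma 1 now gives (15).

The second best base arises from $F^o$ by one exchange and has excess $\min_fg_f$. So $R^s_2=r^s$ by (5).

Let $f^*$ attain the first minimum in (5). Exchanging $f^*$ for the heaviest element of $C_{f^*}$ gives a base that attains $r^a$ in (1). Its excess is $g_{f^*}=\theta_{f^*}\xi_a/S$. Given $F^o$ and its weights, $f^*=f$ with probability $\theta_f/S$. So $\theta_{f^*}$ has conditional mean $\sum_f\theta_f^2/S$.

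In the notation of Lemma 2, (6) gives

$$\sum_{f\notin F^o}\theta_f^2\le\sum_ju_j(t_j^2-t_{j-1}^2)\le2\sum_j\sigma_jt_j\le\frac{2Km}n\sum_{i\le j}\frac{\sigma_i\sigma_j}{m-i+1}.$$

The last expression has mean at most $4Km^2/n$. With Lemma 2(iii) we get $\theta_{f^*}=O_P(m/n)$ and $g_{f^*}=O_P(1/n)$. By Theorem 1, $N(g_{f^*})=O_P(1)$. ■

The upper estimates do not need a matroid. For the accuracy radius we use a multiplicative form of the change of variables on optimality cones found in Ta-Shma (2015) and Friedlander (2026).

**Theorem 4** *Let $\mathcal F$ be any family of $m$-element sets, with $m,d\to\infty$. Then*

$$\ln k^s=O_P\big(\sqrt{\min\{m,d\}}\big).$$

*If whp $w^o\le b$ for a deterministic $b\le m/4$, then $\ln k^a=O_P(1+\sqrt{db/m})$.*

**Proof.** We have $\Lambda^s\le2m\varrho=O_P(m/n)$ and $md/n\le\min\{m,d\}$. The first claim follows from Lemma 1 and Theorem 1.

The number $\gamma^o=(1+r^a)/(1-r^a)$ is the largest factor by which the weights in $F^o$ can be multiplied while $F^o$ stays optimal. Fix $\gamma\in(1,2]$ and $F\in\mathcal F$. Multiplying the weights in $F$ by $\gamma$ maps the event $\{F^o=F,\ \gamma^o>\gamma,\ w^o\le b\}$ into $\{F^o=F\}$. The map multiplies volume by $\gamma^m$, and on this event it lowers the density by a factor of at most $e^{(\gamma-1)b}$. Summing over $F$ gives

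$$\mathbf P(\gamma^o>\gamma,\ w^o\le b)\le\gamma^{-m}e^{(\gamma-1)b}\le e^{-(\gamma-1)m/4}.$$

Hence $\Lambda^a=(\gamma^o-1)w^o=O_P(b/m)$, and Lemma 1 and Theorem 1 apply again. ■

For the traveling salesman problem on $v$ cities and the $v\times v$ assignment problem, $w^o$ tends to a constant (Wästlund, 2010; Aldous, 2001). For both problems, $\exp(O_P(\sqrt v))$ best solutions therefore confirm both radii.

The next two examples show that neither constant in (15) can be improved.

### Example 1: selection

Let $\mathcal F$ consist of all $m$-subsets of a set of $2m$ elements, so $d=m$. Let $x=d\varepsilon$ be of order $m$, fix $\eta>0$, and let $J$ be the set of integers in $(x^{1/3},x^{2/3}]$.

The spacings $c_{(i+1)}-c_{(i)}$ of the ordered weights are independent and exponential with rates $n-i$. By the Chernoff bound, whp

$$c_{(m+i)}-c_{(m)}\le(1+\eta)i/d\quad\text{and}\quad c_{(m)}-c_{(m-i)}\le(1+\eta)i/d\qquad\text{for all }i\in J.$$

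Put $z=x/(2+2\eta)$. Take two subsets $P,P'\subseteq J$ of equal size, each with sum at most $z$. Replacing the elements of ranks $m-i$, $i\in P$, by those of ranks $m+i$, $i\in P'$, gives a solution of excess at most $\varepsilon$.

The number of partitions of $\lfloor z\rfloor$ into distinct parts is $\exp((\pi/\sqrt3+o(1))\sqrt z)$ (Hardy and Ramanujan, 1918). The parts outside $J$ can be chosen in only $\exp(O(x^{1/3}\ln x))$ ways. Fixing the number of parts in $J$ loses a factor of at most $x$. Choosing $P$ and $P'$ independently, we get whp

$$\ln N(\varepsilon)\ge(2\pi/\sqrt3-o(1))\sqrt z .$$

As $\eta$ is arbitrary, the upper constants in (13) and (15) are attained.

### Example 2: spanning trees

**Theorem 5** *For the spanning trees of the complete graph on $v$ vertices, the lower constant in (15) is attained. If $\xi$ is exponential with mean 1, then in distribution*

$$\frac{(\ln k^a)^2}v\to\zeta(2)\zeta(3)\,\xi,\qquad\frac{(\ln k^s)^2}v\to\frac{2\pi^2}9\,\xi .$$

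**Proof.** Put $\Delta=v^{-3/2}\ln^2v$. Call $f\notin F^o$ *bad* if the two largest weights on the tree path $C_f$ differ by less than $\Delta$. We first show that whp at most $v^{1.95}$ edges are bad.

Let $G_t$ be the graph of edges of weight at most $t$. Put $\eta=v^{-1/20}$, $\kappa=v^{1/5}$ and $t_*=(1+\eta)/v$. In a random graph with edge probability $(1+\eta')/v$, where $\eta'\to0$ and $\eta'^3v\to\infty$, whp the largest component has $(2+o(1))\eta'v$ vertices and all others have $O(\eta'^{-2}\ln v)$ vertices (Bollobás, 1984; Łuczak, 1990). So whp $G_{t_*}$ has only one component with more than $\kappa$ vertices, and only $O(v^{1.9})$ pairs are connected in $G_{t_*+\Delta}$.

A second component with more than $\kappa$ vertices could only be created with a size $s\in(\kappa,2\kappa]$, and it would later take part in a merger. The expected number of mergers of such components after time $t_*$ is at most

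$$\sum_s\int_{t_*}^\infty sv\binom vss^{s-2}t^{s-1}e^{-ts(v-s)}dt\le\sum_s\frac vs\int_{1+\eta}^\infty\big(\lambda e^{1-\lambda+\lambda s/v}\big)^s\frac{d\lambda}\lambda .$$

For $\lambda\ge1+\eta$ and large $v$ we have $\lambda-1-\ln\lambda\ge\lambda\eta^2/3$, while $s/v=o(\eta^2)$. The integrand is thus at most $\exp(-\lambda v^{1/10}/4)$, and the bound tends to 0. So whp each $G_t$ with $t\ge t_*$ has just one component with more than $\kappa$ vertices. Also, whp $G_t$ is connected at $t=2\ln v/v$.

Let $f$ be bad with $t_*+\Delta<\theta_f\le2\ln v/v$. Choose $t\in\{t_*,t_*+\Delta,\dots\}$ with $t\le\theta_f-\Delta<t+\Delta$. The path $C_f$ then passes through distinct components $V_0,\dots,V_\ell$ of $G_t$, with $\ell\ge2$, along connecting edges of weight in $(t,t+2\Delta]$.

Condition on a graph $G_t$ with at most one component larger than $\kappa$. The squared sizes of the smaller components sum to at most $\kappa v$. The expected number of pairs joined in the way just described is therefore at most

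$$\sum_{\ell\ge2}(2\Delta)^\ell\sum_{V_0,\dots,V_\ell}\prod_{i=0}^\ell|V_i|^2\le v^2\sum_{\ell\ge2}(\ell+2)(2\Delta\kappa v)^\ell=O(v^4\Delta^2\kappa^2).$$

There are $O(\ln v/(v\Delta))$ values of $t$, so the total is $O(v^{1.9}\ln^3v)$. Markov's inequality proves the claim on bad edges.

Now let $\varepsilon$ be of order $1/v$ and put $T=\sqrt{12\varepsilon/(\pi^2d)}$, which is of order $v^{-3/2}$. For every base $F$ there is a bijection from $F\setminus F^o$ to $F^o\setminus F$ sending each $f$ to an element of $C_f$ (Brualdi, 1969). Hence

$$Z(T)\le\prod_{f\notin F^o}\big(1+D_fe^{-g_f/T}\big),\qquad D_f=\sum_{e\in C_f}e^{-(\theta_f-c(e))/T}\in[1,v].$$

Condition on $F^o$ and its weights, which determine the $D_f$ and the bad edges, and use Lemma 2(i). The logarithm of each factor has mean $O(T\ln^2v)$, so whp the bad edges contribute $o(dT)$ to the logarithm of the product.

For the other edges, $D_f\le1+ve^{-\Delta/T}=1+o(1)$. Their contribution is at most $(1+o(1))\sum_f\ln(1+e^{-g_f/T})$. The mean and the variance of this sum are both at most

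$$dT\int_0^\infty\ln(1+e^{-s})\,ds=\frac{\pi^2}{12}dT .$$

So whp $\ln Z(T)\le(\pi^2/12+o(1))dT$, and (7) gives $\ln N(\varepsilon)\le(\pi/\sqrt3+o(1))\sqrt{d\varepsilon}$. This matches Theorem 2. As in the proof of Theorem 3, it follows that $(\ln k)^2/(d\Lambda)\to\pi^2/3$ in probability, for both radii.

Finally, $w^o\to\zeta(3)$ in probability (Frieze, 1985), so $S/v\to1$ by Lemma 2(iii). Since $d\sim n\sim v^2/2$, Lemma 2(ii) gives $d\Lambda^a/v\to\zeta(3)\xi/2$ and $d\Lambda^s/v\to2\xi/3$ in distribution. ■

In this example the exponent of $k^a$ cannot be lowered by any rule that reads only the weights and the list and is valid, as the first inequality of (2) is, for solutions of arbitrary sizes. Indeed, fix $\eta\in(0,1)$ and suppose that $\ln k\le(1-\eta)\ln k^a$. By the asymptotics just proved, whp $L_k\le(1-\eta)\Lambda^a$.

Whp every subinterval of $[1,2]$ of length $v^{-3/2}$ contains an edge weight, by a union bound. So whp some non-tree edge $f$ has $w^o+L_k<c(f)<w^o+\Lambda^a$. Adding $\{f\}$ to $\mathcal F$ leaves the list unchanged, but by (1) it lowers the accuracy radius.

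## 5. Conclusions

For balanced matroids with exponential weights, a short list of best solutions already contains the solution that determines each radius. Confirming this by (2) takes $\exp(\Theta(\sqrt m))$ solutions. The exponent lies between two universal multiples of $\sqrt{d\Lambda}$. These are the constants for partitions into distinct parts and for unrestricted partitions, and they are attained by spanning trees and by selection.

The lower bounds concern the $k$-best method and say nothing about the complexity of the radii. For matroids, (5) computes both radii directly. In general, the stability radius can be found in polynomial time whenever the problem itself is polynomially solvable (Chakravarti and Wagelmans, 1998).

For the traveling salesman and assignment problems we have proved only upper bounds. Inequalities (10) and (11) are not available there, and the true order of $\ln k^a$ is left open. We have also not treated other weight distributions, or perturbations confined to a proper subset of $E$.
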